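# Metric Learning for Individual Fairness Without Density Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual Fairness needs a similarity metric, and the metric must usually be elicited from people. Ilvento showed how to learn a contraction of the metric from a human arbiter, provided that distance threshold functions are efficiently learnable and the metric is dense. The density requirement can cost time exponential in the dimension, and the contraction can erase most distances. We show that threshold learnability alone suffices to recover the metric itself, rounded to the thresholds, on all but an $\varepsilon$ fraction of unseen pairs in polynomial time. If $d$ examples suffice to learn the rounded distances from one individual to constant error, our learner makes $\tilde O(d^2/\varepsilon^2+d^3/\varepsilon)$ queries, of which only polylogarithmically many are real-valued. This is optimal up to logarithms for efficient black-box learners. If the hypothesis must obey the triangle inequality everywhere, half of almost every distance can be preserved, up to rounding. No polynomial-time black-box learner guarantees a larger fraction.

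## 1 Introduction

Dwork, Hardt, Pitassi, Reingold and Zemel [11] proposed that a classifier be considered fair when people who are alike for the task receive similar outcomes.

**Definition 1 (Individual Fairness [11]).** Let $\mathcal D:U\times U\to[0,1]$ be a metric on a universe $U$. A randomized classifier is *individually fair* if the outcome distributions of any $x,y\in U$ are at distance at most $\mathcal D(x,y)$.

To use this definition one must first obtain $\mathcal D$. Ilvento [16] gave a method that assumes no parametric form. It samples some *representatives* $r$, learns each function $\mathcal D(r,\cdot)$ from a human arbiter, and estimates $\mathcal D(x,y)$ by $\max_r|\mathcal D(r,x)-\mathcal D(r,y)|$. The estimate is guaranteed to be good only when some representative is close to $x$ or $y$. The main theorem of [16] therefore assumes that many individuals have heavy neighborhoods.

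We remove this assumption, strengthen the conclusion to recovery of the rounded metric, and determine the cost in queries. This introduction states all the results. Section 2 covers related work, Sections 3–7 give the proofs, and Section 8 discusses limitations.

### 1.1 Model

We use the exact arbiter model of [16]. Individuals have finite descriptions and are sampled from an unknown distribution $\mathcal U$. Distinct individuals may be at distance zero. During training the arbiter answers three kinds of query:

- A *real-valued query* returns $\mathcal D(x,y)$.
- A *triplet query* compares $\mathcal D(x,y)$ with $\mathcal D(x,z)$.
- A *quad query* compares $\mathcal D(x,y)$ with $\mathcal D(x',y')$.

Real-valued queries are the expensive ones. The learned hypothesis is a deterministic function with no access to the arbiter.

### 1.2 Contributions

**Recovering the metric.** We use representatives as *training examples* for a new individual. Their hypotheses predict their distances to the newcomer $x$. By symmetry, these predictions form a labeled sample for $\mathcal D(x,\cdot)$, on which we run the learner again. No representative needs to be near $x$.

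**Matching query bounds.** The second run sees predicted labels, and the learner is not assumed to tolerate noise. We handle this with boosting and two hypotheses per representative. A coarse hypothesis decides when the representative is consulted. A fine hypothesis, trained only on individuals who consult it, supplies the label. Two lower bounds match the two terms of the resulting query bound.

**A sharp constant for the triangle inequality.** The learned distances can be converted into a pseudometric at the loss of a factor of two. Any smaller loss requires superpolynomial time for black-box learners.

### 1.3 Preliminary terminology and definitions

Unless stated otherwise, probabilities over pairs refer to $\mathcal U\times\mathcal U$. We recall three notions from [16].

- A hypothesis $h$ is *$(\beta,c)$-nontrivial* if $h(x,y)\ge c\,\mathcal D(x,y)$ with probability at least $\beta$.
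- The metric is *$(p,\zeta)$-diffuse* if $\mathcal D(x,y)\ge\zeta$ with probability at least $p$.
- The metric is *$(\gamma,a,b)$-dense* if there is a set of mass $a$ each of whose members has mass at least $b$ within distance $\gamma$.

Fix a constant number of thresholds $\mathcal T=\{0=t_1<\dots<t_k\}\subseteq[0,1]$. Put $t_0=0$, $t_{k+1}=1$ and $\alpha=\max_i(t_{i+1}-t_i)$. The *level* and the *rounded distance* of a pair are
$$M(x,y)=|\{t\in\mathcal T:t<\mathcal D(x,y)\}|,\qquad \mathcal D^-(x,y)=t_{M(x,y)}.$$
Thus $\mathcal D-\alpha\le\mathcal D^-\le\mathcal D$. Our only assumption is that of [16].

**Assumption 1 (Threshold learnability).** There is an algorithm that, given $r\in U$ and $t\in\mathcal T$, PAC learns $y\mapsto\mathbf 1[\mathcal D(r,y)\le t]$ under every distribution. For error $\varepsilon_t$ and failure probability $\delta_t$, the algorithm and its hypotheses run in time polynomial in $1/\varepsilon_t$, $1/\delta_t$ and the description length.

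We have made explicit that one algorithm and one polynomial serve every $r$. This is also needed in [16], where the learner is called on randomly drawn $r$. We measure the difficulty of learning by a single number.

**Definition 2 (Row learner).** A *row learner of size $d$* is a randomized algorithm $W$ with the following property. For every $r\in U$ and every distribution $\mathcal P$, given $r$ and $d$ independent examples $(y,M(r,y))$ with $y\sim\mathcal P$, it outputs $g$ with
$$\mathbb E\Pr_{y\sim\mathcal P}[g(y)\ne M(r,y)]\le 1/8.$$

Assumption 1 gives an efficient row learner. Run the $k$ threshold learners on one sample with $\varepsilon_t=\delta_t=1/(16k)$, and predict the number of hypotheses that output $0$. So $d$ is at most the sample size of a threshold learner at constant error and confidence. We impose time limits on $W$ and its hypotheses, so that some level is returned even when the examples are mislabeled. The notation $\tilde O$ hides factors polylogarithmic in $d$ and the inverse error and failure parameters.

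### 1.4 Generalizing without density

The result to be improved is the following.

**Theorem (Ilvento [16]).** Suppose Assumption 1 holds and $\mathcal D$ is $(\gamma,a,b)$-dense and $(p,\frac{6\gamma+\alpha}{1-c})$-diffuse. In time $\mathrm{poly}(1/b,1/\varepsilon,1/\delta)$ one can learn, with probability $1-\delta$, a $(p-(1-a)^2-\varepsilon,c)$-nontrivial hypothesis $h$ with $\Pr[h\ge\mathcal D+\alpha]\le\varepsilon$.

The dependence on $b$ can be severe. Take the uniform distribution on $\{0,1\}^\ell$ with normalized Hamming distance. Its threshold functions are halfspaces, so $d=O(\ell)$. But the theorem is vacuous unless $\gamma<1/6$, and Hoeffding's inequality then forces $b\le e^{-2\ell/9}$. A better choice of representatives does not help. For every $r$, the same inequality gives
$$\Pr\big[|\mathcal D(r,x)-\mathcal D(r,y)|\ge u\big]\le 2e^{-u^2\ell}.$$
Hence $e^{o(\ell)}$ representatives estimate almost all distances as $o(1)$, although almost all are close to $1/2$.

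Our main theorem has none of the parameters $\gamma,a,b$.

**Theorem 1.** Under Assumption 1, with a row learner of size $d$, there is a learner that for every $\mathcal U$ and all $\varepsilon,\delta\in(0,1)$ outputs a symmetric $h$ such that, with probability at least $1-\delta$,
$$\Pr[h(x,y)\ne\mathcal D^-(x,y)]\le\varepsilon.$$
On this event:

1. $\Pr[h>\mathcal D]\le\varepsilon$.
2. $h$ is $(p-\varepsilon,c)$-nontrivial for all $p$ and $c<1$ such that $\mathcal D$ is $(p,\frac{\alpha}{1-c})$-diffuse.

Training and evaluation take time polynomial in $d$, $1/\varepsilon$, $\log(1/\delta)$ and the description length. The learner makes $O(\Lambda\log\Lambda)$ quad queries and $O(k\log(2/\varepsilon)\log\Lambda)$ real-valued queries, where
$$\Lambda=\tilde O\!\left(\frac{d^2}{\varepsilon^2}+\frac{d^3}{\varepsilon}\right).$$
Alternatively, $O(k\log\Lambda)$ real-valued queries and $O(\Lambda^2\log\Lambda)$ quad queries suffice.

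### 1.5 The cost in arbiter queries

Assumption 1 says nothing about how the threshold learners work, so we also study learners that treat them as a black box. Formally, $W$ and its hypotheses may call an oracle that depends on the instance. A *black-box learner* must succeed for every oracle that makes $W$ a row learner. The learner and its hypothesis may call the same oracle. Our algorithms and those of [16] are black-box. We count oracle calls over training and one evaluation of the hypothesis.

**Theorem 2.** Let $\mathcal T=\{0,\frac1{16},\dots,\frac{15}{16}\}$, let $d$ be sufficiently large, and let $\varepsilon$ be sufficiently small. Suppose that, for every metric supplied with a row learner of size $d$, a learner outputs with probability at least $2/3$ a hypothesis with $\Pr[|h-\mathcal D|>\alpha]\le\varepsilon$.

(a) It needs $\Omega(d^2/\varepsilon^2)$ arbiter queries, whatever its running time.

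(b) If $\varepsilon\ge1/d$ and the learner is black-box with at most $\tau$ oracle calls, where $2\le\tau\le e^{d/300}$, it needs $\Omega\big(d^3/(\varepsilon\log\tau)\big)$ arbiter queries.

When $\varepsilon<1/d$, the first term of $\Lambda$ dominates. So Theorem 1 is optimal up to logarithms for polynomial-time black-box learners in both regimes.

### 1.6 Keeping the triangle inequality

Submetrics as defined in [16] need not obey the triangle inequality, and the $h$ of Theorem 1 may violate it. The property is still useful, because fairness constraints propagate along paths, so a few underestimates can constrain many other pairs. The next two theorems identify its price.

**Theorem 3.** Under Assumption 1, there is a learner, running in time polynomial in $d$, $1/\varepsilon$, $1/\delta$ and the description length, that always outputs an efficiently computable pseudometric $\rho$ on $U$. With probability at least $1-\delta$,
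$$\Pr\big[\tfrac12\mathcal D(x,y)-\alpha\le\rho(x,y)\le\mathcal D(x,y)+\alpha\big]\ge1-\varepsilon.$$

**Theorem 4.** Fix $c\in(\frac12,1]$ and thresholds with $\alpha<(c-\frac12)/3$. Suppose that, for every metric supplied with a row learner of size $7$, a black-box learner outputs with probability at least $19/20$ a pseudometric $\rho$ with
$$\Pr[c\,\mathcal D-\alpha\le\rho\le\mathcal D+\alpha]\ge1-\varepsilon.$$
Then it needs $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ arbiter queries and oracle calls in total. This holds even for descriptions of $O(\log^2(1/\varepsilon))$ bits.

## 2 Related Work

The closest work is [16], from which we take the model, Assumption 1, representatives, and the use of sorting to save real-valued queries. Other guarantees for learning fairness metrics largely concern Mahalanobis distances, as in Gillen et al. [14], Mukherjee et al. [20] and Olson et al. [21]. The last of these also handles noisy comparisons, which we do not. Kumar and Dasgupta [18] learn smooth distances from triplet queries using a cover of the space, whose size is in general exponential in the dimension. We know of no earlier polynomial-time recovery result under Assumption 1 alone.

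Learning functions of pairs under product distributions is studied by Livni and Mansour [19] and by Coregliano and Malliaris [9]; see also [15] on uniform convergence. That theory already shows that bounded dimension of the one-variable slices gives *statistical* learnability. We add an efficient reduction to an arbitrary row learner, together with matching bounds on the number of labeled pairs.

Training on predicted labels for a new object is the two-step method of Pahikkala et al. [22] for kernel regression. Our boosting lemma is Freund's boost-by-majority analysis [12], with an additive slack as in Beygelzimer, Kale and Luo [5]. Training a predictor on the inputs that the algorithm itself will send it is familiar from imitation learning [23].

Estimating most distances from random landmarks goes back to Kleinberg, Slivkins and Wexler [17]. Work on spanners and sketches with slack [6, 10] obtains constant stretch in arbitrary metrics, including stretch $3$ for sketches. Theorem 3 borrows their observation that a random pair is usually no closer than either endpoint is to its nearest landmark. Theorem 4 uses the graphs of Behrend [4] and Ruzsa and Szemerédi [24], which also underlie lower bounds for testing graphs [1] and metrics [3]. Our conversion to a pseudometric is a local repair in the spirit of Austin and Tao [2]. Algorithms for metric repair [8, 13] instead read the entire distance matrix.

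## 3 Additional definitions and lemmas

The first lemma bounds what is lost when rejection sampling returns too few examples.

**Lemma 5.** If $X\sim\mathrm{Bin}(n,\mu)$ and $m$ is a positive integer, then
$$\mu\,\mathbb E\frac1{X+1}\le\frac1{n+1},\qquad \mu\Pr[X<m]\le\frac m{n+1}.$$

*Proof.* The identity $\binom nj/(j+1)=\binom{n+1}{j+1}/(n+1)$ shows that the first left-hand side equals $(1-(1-\mu)^{n+1})/(n+1)$. The second bound follows from $\mathbf 1[X<m]\le m/(X+1)$. ∎

Next we set up boosting. Fix a distribution $\mathcal P$, a target $F$ with finitely many values, and a number of rounds $K$. Define
$$\Phi_j(e)=\Pr[e+\mathrm{Bin}(K-j,\tfrac14)\ge K/2].$$
Given hypotheses $g_1,\dots,g_{j-1}$, a point $z$ and a candidate label $l$, put
$$v_j(z,l)=\Phi_j(e+1)-\Phi_j(e)\in[0,1],\qquad\text{where } e=|\{i<j:g_i(z)\ne l\}|.$$
The *weight* of $z$ in round $j$ is $w_j(z)=v_j(z,F(z))$. The function $v_j$ can be computed without knowing $F$.

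**Lemma 6 (after [12, 5]).** Suppose random hypotheses $g_1,\dots,g_K$ satisfy
$$\mathbb E\big[w_j(z)\mathbf 1[g_j(z)\ne F(z)]\big]\le\tfrac14\mathbb E[w_j(z)]+\eta$$
for every $j$, where $z\sim\mathcal P$ is independent of them. Then their plurality vote has expected error at most $e^{-K/8}+K\eta$.

*Proof.* Let $e_j$ count the mistakes of $g_1,\dots,g_j$ at $z$. Since $\Phi_{j-1}(e)=\frac34\Phi_j(e)+\frac14\Phi_j(e+1)$,
$$\Phi_j(e_j)-\Phi_{j-1}(e_{j-1})=w_j(z)\big(\mathbf 1[g_j(z)\ne F(z)]-\tfrac14\big).$$
Summing gives $\mathbb E\,\Phi_K(e_K)\le\Phi_0(0)+K\eta$. Hoeffding's inequality gives $\Phi_0(0)\le e^{-K/8}$. If the vote is wrong, then $e_K\ge K/2$, so $\Phi_K(e_K)=1$. ∎

## 4 From human judgments to single rows

To *probe* a pair is to determine its level. Our algorithms probe in batches, and Lemma 7 converts a batch into arbiter queries by the sorting method of [16].

**Lemma 7.** A batch of $B\ge2$ probes can be answered with $O(B\log B)$ quad queries and $O(k\log B)$ real-valued queries.

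*Proof.* Sort the pairs by distance using quad queries. For each threshold, use binary search with real-valued queries to find the last pair whose distance does not exceed it. ∎

Lemma 8 turns $W$ into a learner that can use any number of examples. Let $\lambda(m)=2\lceil8\ln(m+2)\rceil^2$.

**Lemma 8.** There is an efficient algorithm $W^+$ that, given $r$ and $m\ge0$ independent examples of $M(r,\cdot)$ from any distribution $\mathcal P$, has expected error at most $\lambda(m)d/(m+1)$.

*Proof.* Let $K=\lceil8\ln(m+2)\rceil$, and form $K$ disjoint groups of $\lfloor m/K\rfloor$ examples. In round $j$, keep each example $z$ of group $j$ with probability $w_j(z)$. Let $g_j$ be the output of $W$ on the first $d$ kept examples, or $g_j\equiv0$ if there are fewer than $d$.

Condition on the earlier rounds and write $\mu=\mathbb E\,w_j$. Given which examples are kept, they are independent with law $w_j\mathcal P/\mu$. By Definition 2 and Lemma 5, the expected weighted error is at most
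$$\frac\mu8+\frac d{\lfloor m/K\rfloor+1}\le\frac\mu8+\frac{Kd}{m+1}.$$
Lemma 6 bounds the expected error of the vote by $\frac1{m+2}+\frac{K^2d}{m+1}\le\frac{\lambda(m)d}{m+1}$. ∎

## 5 Generalization

We now boost over *pairs*. Section 5.1 constructs one round, and Section 5.2 combines the rounds.

### 5.1 Choosing representatives for each individual

A round receives $\eta\in(0,1)$ and a computable function $v(x,y,l)\in[0,1]$. Write $w(x,y)=v(x,y,M(x,y))$ and $\mu=\mathbb E\,w$. Set the parameters as follows:

- $n=\lceil d/\eta\rceil$.
- $m$ is the least positive integer with $\lambda(m)d/(m+1)\le\eta$.
- $N$ is the least positive integer with $n\lambda(N)d/(N+1)\le1/8$.

Then $m=\tilde O(d/\eta)$ and $N=\tilde O(d^2/\eta)$.

**Algorithm 1.**

1. *Coarse hypotheses.* Independently draw $r_1,\dots,r_n,z_1,\dots,z_m\sim\mathcal U$, uniform $u_1,\dots,u_n\in[0,1]$, and random seeds $\xi,\xi'$. For $r\in U$, let $C_r$ denote the output of $W^+$ on $r$ and $(z_j,M(r,z_j))_{j\le m}$ with seed $\xi$. Probe all pairs $(r_i,z_j)$ and compute $C_{r_1},\dots,C_{r_n}$.
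2. *Selection rule.* Say that $i$ *passes* for $x$ if $u_i<v(x,r_i,C_{r_i}(x))$. Let $I(x)$ consist of the first $d$ indices that pass. If fewer than $d$ pass, let $I(x)=\emptyset$.
3. *Weighted sample.* Draw and probe $\lceil N/\eta\rceil$ fresh pairs, keeping each $(x,y)$ with probability $w(x,y)$. If fewer than $N$ are kept, abort and return $g\equiv0$. Otherwise let $x_1,\dots,x_N$ be the first coordinates of the first $N$ kept pairs.
4. *Fine hypotheses.* Probe $(r_i,x_j)$ whenever $i\in I(x_j)$. Let $F_i$ be the output of $W^+$ on $r_i$ and the examples $(x_j,M(r_i,x_j))$ with $i\in I(x_j)$.
5. *Output.* Define $g(x,\cdot)$ as the output of $W$ on $x$ and $(r_i,F_i(x))_{i\in I(x)}$ with seed $\xi'$. If $I(x)=\emptyset$, put $g(x,\cdot)\equiv0$.

Step 5 is carried out when $g$ is evaluated, and it needs no arbiter. Lemma 9 shows that $g$ meets the requirement of Lemma 6.

**Lemma 9.** Algorithm 1 uses $\tilde O(d^2/\eta^2+d^3/\eta)$ probes in two batches, and
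$$\mathbb E\big[w(x,y)\mathbf 1[g(x,y)\ne M(x,y)]\big]\le\mu/4+4\eta.$$

*Proof.* We may assume $\mu>0$. Define $g^*$ as in Step 5, with the true levels $M(x,r_i)$ in place of $F_i(x)$. It is defined whether or not Step 3 aborts. If $g$ errs at a pair, then $g^*$ errs there, or the algorithm aborts, or it does not abort and $g$ differs from $g^*$ there. We bound these three contributions.

**Error with true labels.** Let $\tilde w(x,y)=v(x,y,C_y(x))$. By Lemma 8 and the symmetry of $M$,
$$\mathbb E|w-\tilde w|\le\Pr[C_y(x)\ne M(y,x)]\le\eta.\tag{1}$$
Fix $x$, the points $z_j$ and the seed $\xi$. This fixes the function $\tilde w(x,\cdot)$. Let $\tilde\mu(x)$ be its mean.

The pairs $(r_i,u_i)$ are still independent, and each index passes with probability $\tilde\mu(x)$. Given the set of passing indices, the corresponding representatives are independent with law $\tilde w(x,y)\,\mathcal U(y)/\tilde\mu(x)$. Apply Definition 2 to this distribution, and apply Lemma 5 to the event $I(x)=\emptyset$. Taking expectations over $y$, the $r_i$, the $u_i$ and $\xi'$ gives
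$$\mathbb E\big[\tilde w(x,y)\mathbf 1[g^*(x,y)\ne M(x,y)]\big]\le\frac{\tilde\mu(x)}8+\frac d{n+1}.$$
This is trivially true when $\tilde\mu(x)=0$. Averaging over the fixed variables and using (1) twice,
$$\mathbb E\big[w\mathbf 1[g^*\ne M]\big]\le\frac{\mu+\eta}8+2\eta\le\frac\mu8+3\eta.\tag{2}$$

**Aborting.** By Lemma 5, the contribution of an abort is at most
$$\mu\Pr\big[\mathrm{Bin}(\lceil N/\eta\rceil,\mu)<N\big]\le\eta.\tag{3}$$

**Error from predicted labels.** Condition on Step 1, which fixes $I(\cdot)$, and on not aborting. The $x_j$ are then independent with law
$$\mathcal Q(x)=\mathcal U(x)\,\mathbb E_y[w(x,y)]/\mu.$$
Let $p_i=\Pr_{x\sim\mathcal Q}[i\in I(x)]$. The hypothesis $F_i$ is trained on $X_i\sim\mathrm{Bin}(N,p_i)$ examples. Given $X_i$, these are independent draws from $\mathcal Q$ conditioned on $i\in I(x)$. Since $\lambda$ is nondecreasing, Lemmas 8 and 5 give
$$\mathbb E\Pr_{x\sim\mathcal Q}[i\in I(x),\ F_i(x)\ne M(r_i,x)]\le p_i\,\mathbb E\frac{\lambda(N)d}{X_i+1}\le\frac{\lambda(N)d}{N+1}\le\frac1{8n}.$$
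By a union bound over $i$, an individual $x\sim\mathcal Q$ receives a wrong label in Step 5 with probability at most $1/8$. Otherwise $W$ gets the same input and seed as it does for $g^*$, so $g(x,\cdot)=g^*(x,\cdot)$. By the definition of $\mathcal Q$, this case contributes at most $\mu/8$. Adding (2) and (3) proves the error bound.

**Query complexity.** Steps 1 and 3 form one batch of $nm+\lceil N/\eta\rceil=\tilde O(d^2/\eta^2)$ probes. Step 4 is a second batch of at most $dN=\tilde O(d^3/\eta)$ probes. ∎

### 5.2 The complete learner

*Proof of Theorem 1.* Let $K=\lceil8\ln(32/\varepsilon)\rceil$ and $\eta=\varepsilon/(128K)$. Boost for $K$ rounds with target $M$ and distribution $\mathcal U\times\mathcal U$. In round $j$, run Algorithm 1 on $v_j$ with fresh randomness. By Lemmas 6 and 9, the plurality vote has expected error at most $e^{-K/8}+4K\eta\le\varepsilon/16$.

**Failure probability.** By Markov's inequality, the vote has error at most $\varepsilon/8$ with probability at least $1/2$. Run $\lceil\log_2(2/\delta)\rceil$ independent copies in parallel. Some copy achieves this error with probability at least $1-\delta/2$.

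Probe $O(\varepsilon^{-1}\log(2/\delta))$ fresh pairs and select the copy $G$ with the fewest mistakes. By the multiplicative Chernoff bounds [7], with probability at least $1-\delta/2$, every copy with error at most $\varepsilon/8$ has empirical error below $\varepsilon/4$, and every copy with error above $\varepsilon/2$ has empirical error above $\varepsilon/4$. So $G$ has error at most $\varepsilon/2$ with probability at least $1-\delta$.

**Accuracy and nontriviality.** Set $h(x,x)=0$, and $h(x,y)=\min\{t_{G(x,y)},t_{G(y,x)}\}$ for $x\ne y$. Then $h$ is symmetric and equals $\mathcal D^-$ outside a set of mass $\varepsilon$. Item 1 follows from $\mathcal D^-\le\mathcal D$. For item 2, if $\mathcal D\ge\alpha/(1-c)$, then $\mathcal D^-\ge\mathcal D-\alpha\ge c\,\mathcal D$.

**Running time.** To construct $g_j(x,\cdot)$, we evaluate earlier hypotheses only at pairs $(x,r_i)$ with the same first coordinate $x$. We can therefore construct and store $g_1(x,\cdot),\dots,g_K(x,\cdot)$ in order. This takes at most $K$ calls to $W$ and polynomially many evaluations of row hypotheses. Training uses polynomially many such computations and calls to $W^+$.

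**Query complexity.** There are $\Lambda=\tilde O(d^2/\varepsilon^2+d^3/\varepsilon)$ probes in $2K+1$ batches, so Lemma 7 gives the first pair of bounds. For the alternative, draw all $O(\Lambda)$ individuals in advance and probe every pair of them in a single batch. ∎

## 6 Pseudometric hypotheses

The construction rests on one observation. For any $\kappa:U\to[0,\infty)$, a symmetric function lying between $\max\{\kappa(x),\kappa(y)\}$ and $\kappa(x)+\kappa(y)$ automatically satisfies the triangle inequality. We clip $h$ into this range and use representative distances to recover some of what the clipping removes.

*Proof of Theorem 3.* Let $n=\lceil8/(\varepsilon\delta)\rceil$ and $\varepsilon'=\varepsilon\delta/(8n+4)$. Obtain $h$ from Theorem 1 with parameters $\varepsilon'$ and $\delta/2$. Draw a fresh sample $R$ of $n$ representatives, and define
$$\kappa(x)=\min_{r\in R}h(r,x),\qquad h_R(x,y)=\max_{r\in R}|h(r,x)-h(r,y)|.$$
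Put $\sigma(x,x)=0$, and for $x\ne y$ put
$$\sigma(x,y)=\max\big\{\kappa(x),\ \kappa(y),\ \min\{h(x,y),\kappa(x)+\kappa(y)\}\big\}.$$
Output $\rho=\max\{h_R,\sigma\}$.

**Triangle inequality.** For distinct $x,y,z$,
$$\sigma(x,z)\le\kappa(x)+\kappa(z)\le\sigma(x,y)+\sigma(y,z).$$
So $\sigma$ is a pseudometric. The same is true of $h_R$, and hence of $\rho$, whatever errors $h$ makes.

**Failure probability.** Call $(x,y)$ *good* if both of the following hold:

1. $h=\mathcal D^-$ at $(x,y)$, and at $(r,x)$ and $(r,y)$ for all $r\in R$.
2. Each of $x$ and $y$ has a representative within distance $\mathcal D(x,y)$.

Fix $h$ with error at most $\varepsilon'$. Over the choice of $R,x,y$, condition 1 fails with probability at most $(2n+1)\varepsilon'=\varepsilon\delta/4$. Condition 2 fails for $x$ only if $y$ is strictly closer to $x$ than all $n$ representatives are. By exchangeability this has probability at most $1/(n+1)$, and the same holds for $y$.

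The expected mass of bad pairs is thus at most $\varepsilon\delta/2$. By Markov's inequality it exceeds $\varepsilon$ with probability at most $\delta/2$.

**Overestimate error.** Let $(x,y)$ be good with $x\ne y$. Rounding is monotone, so $\kappa(x),\kappa(y)\le h(x,y)$. Hence
$$\sigma(x,y)=\min\{h(x,y),\kappa(x)+\kappa(y)\}\le\mathcal D(x,y).$$
The triangle inequality for $\mathcal D$ gives $h_R(x,y)\le\mathcal D(x,y)+\alpha$.

**Nontriviality.** If $\sigma(x,y)=h(x,y)$, then $\rho(x,y)\ge\mathcal D(x,y)-\alpha$. Otherwise $\sigma(x,y)=\kappa(x)+\kappa(y)$. Say $\kappa(x)\le\kappa(y)$, and let $r$ attain $\kappa(x)$. Then $\mathcal D(r,x)\le\kappa(x)+\alpha$, so
$$h_R(x,y)\ge\mathcal D(r,y)-\alpha-\kappa(x)\ge\mathcal D(x,y)-2\kappa(x)-2\alpha.$$
Therefore $2\rho\ge h_R+\sigma\ge\mathcal D-2\alpha$ at $(x,y)$. ∎

On good pairs we also have $\rho(x,y)\ge\mathcal D(x,y)-2\mathcal D(r,x)-\alpha$ for every $r\in R$. This is the inequality behind the guarantee of [16], so $\rho$ still benefits from density when it is present.

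## 7 Lower bounds

In this section $\mathcal U$ is uniform on a known finite set, so samples carry no information. Any arbiter query can be answered from two exact distances. It therefore suffices to bound the number of *distance queries*, each of which returns one value of $\mathcal D$.

Our row learners have a common form. They predict level $0$ at $r$, repeat the label of any point among the examples, and elsewhere predict the level of a *default* distance. They are deterministic and ignore the order of the examples. By exchangeability, such an algorithm has size $d$ if it meets the following condition.

> **Leave-one-out condition.** In every correctly labeled list of $d+1$ points, at most $(d+1)/8$ positions are mispredicted after training on the other $d$.

Note also that every symmetric assignment of values in $[\frac12,1]$ to distinct pairs is a metric.

### 7.1 Unrestricted learners

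*Proof of Theorem 2(a).*

**Construction.** Let $\Delta=\lfloor d/8\rfloor$ and $s=\lfloor1/(36\varepsilon)\rfloor\ge64$. The universe consists of groups $A_1,\dots,A_\Delta$ of size $s$ and groups $B_1,\dots,B_\Delta$ of size $2s$. For each $(i,j)$, choose an independent uniform injection $A_i\to B_j$, and call its pairs *edges*. Edges have distance $1/2$, and other distinct pairs have distance $1$.

There are $E=\Delta^2s$ edges, and every degree is at most $\Delta$. So the learner with default $1$ meets the leave-one-out condition. It does not depend on the instance and reveals nothing about it.

**Learning finds edges.** Suppose the learner makes $q$ distance queries. When it finishes, also query the pairs $(x,y)\in\bigcup A_i\times\bigcup B_j$ with $h(x,y)\le3/4$, stopping after $2E$ of them. A successful $h$ errs on at most $\varepsilon|U|^2\le E/4$ pairs. In that case the list is exhausted and contains at least $3E/4$ edges. So $q'=q+2E$ queries hit at least $E/2$ edges in expectation.

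**Finding edges is slow.** For $x\in\bigcup A_i$, each *cell* $\{x\}\times B_j$ contains one edge. Fix the learner's coins and all other edges. The edge of this cell is then uniform over $s+1$ positions, and no answer depends on its position until it is hit. It is therefore hit within the first $s/4$ queries to the cell with probability at most $1/4$.

At most $4q'/s$ cells receive more than $s/4$ queries. Thus $E/2\le E/4+4q'/s$, which gives
$$q\ge E(s/16-2)\ge Es/32=\Omega(d^2/\varepsilon^2).\qquad∎$$

### 7.2 Efficient black-box learners

Here the row learner is informative only when it is given many correct labels. The labels it then supplies are slightly wrong in exactly the part that other rows need.

*Proof of Theorem 2(b).*

**Construction.** Set
$$m=\lfloor d/16\rfloor,\qquad\nu=\frac{2\ln(100\tau)}m,\qquad s=\Big\lfloor\frac m{6\nu}\Big\rfloor,\qquad J=\Big\lfloor\frac1{20\varepsilon}\Big\rfloor.$$
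For large $d$ we have $\nu\le1/6$ and $s\ge m$. The universe has $J$ clusters, each with $s$ left and $s$ right individuals, so $|U|\le d^3$. A *link* is a left–right pair within a cluster.

Each link $\{r,y\}$ carries two independent uniform bits $\beta(r,y)$ and $\beta(y,r)$. Together they encode its distance in $\{\frac12,\frac23,\frac56,1\}$. These four values have distinct levels and are more than $2\alpha$ apart. Other distinct pairs have distance $1$. Let $\tilde\beta$ be a copy of $\beta$ with each bit flipped independently with probability $\nu$.

The oracle is $W$ itself, and it returns its hypothesis as a table. Consider a call at $r$, and let $Y$ be the set of example points linked to $r$. The call *unlocks* if $|Y|\ge m$ and every label supplied for a point $y\in Y$ encodes the correct bit $\beta(r,y)$. If it unlocks, the default on each link $\{r,y\}$ is the distance encoded by $\beta(r,y)$ and $\tilde\beta(y,r)$. All other defaults are $1$.

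**Validity.** Since $s\nu\le m/6$, a Chernoff bound shows that, except with probability $|U|2^{-m}\le1/100$, every $r$ has at most $m$ flipped bits $\tilde\beta(\cdot,r)$. Assume this holds.

In the leave-one-out condition, a mispredicted position holds a linked point $y$ that appears only once. Either $\tilde\beta(y,r)$ is flipped, or the call does not unlock. In the second case the list has at most $m$ distinct linked points. So at most $2m\le d/8$ positions are mispredicted, and $W$ has size $d$.

Now run the learner, cutting it off at its query and call budgets, and evaluate $h$ on a uniform link, ordered from left to right. These ordered pairs have mass $1/(4J)\ge5\varepsilon$. So the prediction is off by more than $\alpha$ with probability at most
$$\tfrac1{100}+\tfrac13+\tfrac15<0.55.\tag{4}$$

**Unlocking requires queries.** Call $r$ *open* once at least $m/2$ of its links have been queried. Modify the experiment so that calls at non-open individuals never unlock. Also reveal all bits $\beta(r,\cdot)$ and $\tilde\beta(\cdot,r)$ as soon as $r$ opens. Every oracle answer is now determined by revealed bits, so the transcript amounts to an adaptive exposure of individual bits. Different links remain independent conditional on it.

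Let $r$ be non-open and let $\{r,y\}$ be an unqueried link. The bit $\beta(r,y)$ is either still uniform or known only through $\tilde\beta(r,y)$. Any guess for it is correct with probability at most $1-\nu$.

A call at $r$ with $|Y|\ge m$ involves more than $m/2$ such links. It would unlock the original oracle with probability at most $(1-\nu)^{m/2}\le1/(100\tau)$. The two experiments agree until such a call occurs, so they differ with probability at most $1/100$.

**Query complexity.** Suppose there are $q\le Jsm/50$ distance queries. At most $4q/m$ individuals open. Hence at most $q+4qs/m\le Js^2/10$ of the $Js^2$ links are queried or have an open endpoint.

In the modified experiment, every other link has a uniform distance given the transcript. Evaluating $h$ reveals no further bits. The prediction is therefore wrong with probability at least $\frac9{10}\cdot\frac34$ in the modified experiment, and at least $0.665$ in the original one. This contradicts (4). So $q>Jsm/50=\Omega(d^3/(\varepsilon\log\tau))$. ∎

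### 7.3 The factor one half

We hide a single violated triangle in the row learner's default. Each of its sides looks like an ordinary pair, whose distance the hypothesis is obliged to preserve.

*Proof of Theorem 4.*

**Construction.** By Behrend's theorem [4], there is a constant $C$ such that, for large $n$, some $X\subseteq\{1,\dots,\lfloor n/3\rfloor\}$ has no nontrivial three-term arithmetic progression and satisfies $\theta:=|X|/n\ge e^{-C\sqrt{\ln n}}$. Take
$$n=\big\lfloor\exp\big(C^{-2}\ln^2(1/(180\varepsilon))\big)\big\rfloor,$$
so that $\theta\ge180\varepsilon$.

Let $V_1,V_2,V_3$ be copies of $\mathbb Z_n$, and form the $\theta n^2$ triangles $(x,x+u,x+2u)$ with $x\in\mathbb Z_n$ and $u\in X$. They are edge-disjoint. Their union has no other triangle, because $u+u'\equiv2u''\pmod n$ with $u,u',u''\in X$ forces $u=u'=u''$.

For a subgraph $G$, define a symmetric table $\mathcal D_G$ with zero diagonal as follows.

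| Pair | Edge of $G$ | Non-edge |
|---|---|---|
| Distinct points in one part | – | $1/2$ |
| $V_1$–$V_2$ or $V_2$–$V_3$ | $1/4$ | $3/4$ |
| $V_1$–$V_3$ | $1$ | $1/2$ |

If two points lie in one part, their distances to any third point differ by at most $1/2$ and sum to at least $1/2$. For one point from each part, the only violation of the triangle inequality is $(\frac14,\frac14,1)$. So $\mathcal D_G$ is a metric whenever $G$ is triangle-free.

Obtain $G$ by deleting an independent uniform edge from every triangle, and name the vertices by a uniform bijection with $[3n]$. The true metric is $\mathcal D_G$. The oracle returns single entries of a table $H$, and the row learner's default at $y$ is $H(r,y)$. Choose a uniform triangle $T$ independently, and call its sides $e_1,e_2,e_3$, with $e_3$ between $V_1$ and $V_3$. We consider two instances.

- In the *plain* instance, $H=\mathcal D_G$.
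- In the *planted* instance, $H=\mathcal D_{G\cup T}$.

In both, $H$ is wrong on at most one unordered pair. So both have row learners of size $7$. Suppose that training and one evaluation use at most $q\le n/100$ distance queries and oracle calls in total.

**One side in the plain instance.** Train, and then evaluate at $e_i$. Call this run *clean* if:

1. $c\,\mathcal D(e_i)-\alpha\le\rho(e_i)\le\mathcal D(e_i)+\alpha$;
2. no query or call during training involves a vertex of $T$;
3. no call during evaluation involves the vertex of $T$ opposite $e_i$.

The pair $e_i$ is uniform on a set of mass $\theta/9$ and is independent of training. So item 1 fails with probability at most $1/20+9\varepsilon/\theta\le1/10$.

Training touches at most $2q$ vertices, and each lies in $T$ with probability $1/n$. So item 2 fails with probability at most $2q/n$.

Suppose item 2 holds. Condition on $G$, on $T$, on the coins, on the names of the endpoints of $e_i$, and on the vertices behind all names touched so far. Until the opposite vertex is touched, its name is uniform among at least $3n-2q-2\ge2n$ remaining names. So item 3 fails with probability at most $q/n$.

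In total, the run is unclean with probability at most $0.13$. The event $e_i\in G$ has probability $2/3$. Conditioned on it, the run is unclean with probability less than $1/5$.

**All three sides in the planted instance.** Couple the planted instance with three plain instances, the $i$th conditioned on $e_i\in G$. All four share $T$, the names, the coins, and the deletions outside $T$.

If the $i$th plain run is clean, the planted run at $e_i$ receives exactly the same answers. Indeed, training avoids $T$, and the only side of $T$ that evaluation can inspect is $e_i$, which is an edge in both oracle tables.

With probability more than $2/5$, all three plain runs are clean. The planted hypothesis then satisfies
$$\rho(e_1)+\rho(e_2)\le\tfrac12+2\alpha<c-\alpha\le\rho(e_3),$$
so it is not a pseudometric. This contradicts the success probability $19/20$. Hence $q>n/100=(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$. The names have $O(\log n)=O(\log^2(1/\varepsilon))$ bits. ∎

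## 8 Discussion

### 8.1 Summary of main results

If the distances from each individual are efficiently learnable, then so is the whole metric, at the same resolution and under every distribution of individuals. The efficient black-box query complexity is $d^2/\varepsilon^2+d^3/\varepsilon$ up to logarithms. When the hypothesis must be a pseudometric, the largest fraction of distance that such learners can guarantee, up to rounding, is one half.

### 8.2 Limitations and open questions

As in [16], the guarantees hold for most pairs, and the exceptions may be concentrated on a small group of people. Our hypothesis is more expensive to evaluate than that of [16], because it runs the row learner for each new individual. On very dense metrics, the method of [16] may reach its weaker guarantee with fewer queries.

Theorems 2(b) and 4 are relative to an oracle. They do not rule out better algorithms for particular families of metrics. We have also treated only the exact arbiter. Extending the optimal query bound to the "too close to call" model of [16], or to arbiters who disagree, remains open.
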